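# The Speed-up of Swendsen-Wang Cuts with Mismatched Edge Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Swendsen-Wang Cuts (SWC) samples the correct posterior whatever edge probabilities it is given. We ask what this freedom costs. We consider pairwise Markov random fields with a fixed number of labels and bounded potentials, on bounded-degree planar graphs ($d=2$) or $d$-dimensional lattices, with edge probabilities bounded away from 1. Suppose every edge has mismatch at least $\delta$, where the mismatch measures the interaction that the edge probability fails to cancel. We prove that, in equilibrium, one SWC step is then worth at most $\exp(\delta^{-2(d-1)+o(1)})$ single-site Gibbs updates, however large the graph is. The exponent is attained as $\delta\to0$ by the low-temperature Ising model, whose speed-up at $\delta=0$ is unbounded. For linear or quadratic priors on four or more labels, every choice of edge probabilities is mismatched. For a Potts prior with random, finitely dependent edge probabilities of bounded density, the speed-up on $n$ vertices is $n^{o(1)}$ with high probability.

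## 1. Introduction

The Swendsen-Wang method [21] samples a Potts model with coupling $\beta$ by relabelling clusters formed with edge probability $1-e^{-\beta}$. Barbu and Zhu [1] replaced this number by arbitrary data-driven probabilities $q_e$, and corrected for the change by a product over the cut. Their algorithm applies to general posteriors, and it ran about 400 times faster than the Gibbs sampler on a segmentation problem. The original method can be faster by a factor that grows exponentially with the side of the image. Does an unbounded gain survive when the $q_e$ are chosen freely?

Earlier work falls into two groups. The rigorous results concern the exact value $1-e^{-\beta}$. On bounded-degree graphs, the spectral gap is then at least a constant times that of the Gibbs sampler [23]. For the ferromagnetic Ising model, mixing is polynomial with zero or consistent fields [13, 9], and logarithmic with a nonzero uniform field and bounded degree [5]. It can be slow at first-order transitions [12, 4]. The second group uses other edge probabilities, as proposed by Niedermayer [19] and Higdon [14], and is experimental. The closest work to ours is that of Girardi and Branco [11]. They observed that Niedermayer's algorithm for the critical planar Ising model reverts to single-site behaviour on large lattices when the edge probability is too small. We know of no proof of this.

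We answer the question for pairwise posteriors with a fixed label set and bounded potentials, on bounded-degree planar graphs and lattices, with the $q_e$ bounded away from 1. The contributions are:

1. A fixed mismatch $\delta>0$ on all edges bounds the equilibrium speed-up, for all observables, by a number independent of the size of the graph. No decay of correlations is assumed, so critical points and phase coexistence are included.

2. The largest possible speed-up is $\exp(\delta^{-2(d-1)+o(1)})$ as $\delta\to0$.

3. For the usual smoothness priors on four or more ordered labels, no tuning removes the mismatch. For Potts priors with noisy edge probabilities, the edges that match by accident leave the speed-up at $n^{o(1)}$.

These rest on the two theorems of Section 5. The first is proved by the path comparison method [6], with vertex orders of small cutwidth as in [2]. The new step is to use the vertices just outside a component, which record its label, to pay for the paths.

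## 2. Mismatch: basic ideas

Consider the Ising model $p(\sigma)\propto\exp\{\beta\sum_{uv}\mathbf 1(\sigma_u=\sigma_v)\}$ on a comb: a string $S$ of $s$ spins, each with one pendant neighbour. Use edge probability $1-e^{-\gamma}$, and condition on $S$ being a component. The pendant spins then agree with $S$ independently, with odds $e^{\beta-\gamma}$.

If $\gamma=\beta$, they carry no information and $S$ flips freely. Otherwise each is a weak *witness* to the label of $S$. The mean acceptance probability of a flip is the overlap of two product measures, which is at most
$$\cosh\big((\beta-\gamma)/2\big)^{-s}.$$
A small mismatch $\delta$ therefore costs $e^{-c\delta^2s}$. A similar loss is familiar for global proposals with local errors [15].

In the plane, single-site updates can relabel $s$ vertices across an energy barrier of order $\sqrt s$. The maximum of $\sqrt s-\delta^2s$ has order $\delta^{-2}$, which suggests the answer.

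A proof must overcome two obstacles. A component may have few witnesses. The data may also favour the new label so strongly that huge components are accepted despite their witnesses. Section 4 prepares for both.

## 3. Formulation of the comparison

### 3.1. The posterior and the two chains

Let $G=\langle V,E\rangle$ have $n$ vertices, and let $\mathcal C(B,B')$ denote the cut between disjoint sets $B,B'$. A state $\sigma\in\{1,\dots,L\}^V$ assigns one of $L\ge2$ fixed models to each vertex. The posterior is
$$p(\sigma)\propto\exp\Big\{\sum_vh_v(\sigma_v)+\sum_{uv\in E}J_{uv}(\sigma_u,\sigma_v)\Big\},\qquad J_{uv}(a,b)=J_{vu}(b,a).$$

Turn each edge $e$ *on* independently with probability $q_e=1-e^{-\gamma_e}$. In a state $\tau$, an edge *agrees* if its ends have the same label. It is *live* if it agrees and is on. Let $\mathcal A_{S,\tau}$ be the event that the on edges inside $S$ connect $S$ and no live edge leaves $S$. Put
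$$q(S|\tau)=\Pr(\mathcal A_{S,\tau}),\qquad \mu_S(\tau)=p(\tau)\,q(S|\tau).$$
If $\tau$ is constant on $S$, the event says that $S$ is a component of the live edges. We also use these definitions when $\tau$ is not constant on $S$.

> **One step of SWC from state $\sigma$**
>
> 1. Draw the edges and form the components of the live edges.
> 2. Select a component $S$. The rule is either the uniform one [1], or to take the component of a uniformly random vertex [24].
> 3. Give $S$ a common label, by any rule that depends only on $(S,\sigma)$ and satisfies detailed balance for $\mu_S$.

Step 3 includes the Metropolis rule of [1, Theorem 1], with any label proposal. It also includes the *generalized Gibbs* rule of [1, Theorem 2], which draws the label in proportion to $\mu_S$. A step of the ordinary Gibbs sampler redraws the label of one uniformly random vertex.

A $p$-reversible kernel $\mathcal K$ has Dirichlet form $\mathcal E(f)=\frac12\sum p(\sigma)\mathcal K(\sigma,\sigma')(f(\sigma)-f(\sigma'))^2$. We define the *speed-up* as
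$$R=\sup_{f\text{ nonconstant}}\ \mathcal E_{\rm SWC}(f)/\mathcal E_{\rm Gibbs}(f).$$
It bounds the ratio of the spectral gaps and the ratio of the log-Sobolev constants. For an observable $g$ of mean 0 and variance 1, the integrated autocorrelation time is
$$\langle g,(I-\mathcal K)^{-1}g\rangle_p=\sup_f\,\{2\langle f,g\rangle_p-\mathcal E(f)\}.$$
By this duality, $R$ is exactly the largest factor by which SWC shortens the autocorrelation time of an observable.

### 3.2. Mismatch and assumptions

Up to a factor depending only on $S$, the weight $\mu_S$ is the posterior with $J$ replaced on $\mathcal C(S,V-S)$ by
$$\tilde J_{uy}(a,l)=J_{uy}(a,l)-\gamma_{uy}\mathbf 1(a=l).$$
The *mismatch* of the oriented edge $uy$ is
$$\delta_{uy}=\min_{a\ne b}\ \operatorname{osc}_l\big[\tilde J_{uy}(b,l)-\tilde J_{uy}(a,l)\big],$$
where osc is the maximum minus the minimum. For a Potts edge it equals $2|\beta-\gamma_{uy}|$. A vertex $y$ is *$\delta$-mismatched* if $\delta_{uy}\ge\delta$ for all its neighbours $u$.

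Fix integers $\Delta,d\ge2$, put $\alpha=1-1/d$, and let $0<\delta\le1$ and $s_0\ge1$. Our assumptions are:

- **(H1)** The degrees are at most $\Delta$, and $|h_v|,|J_{uv}|,\gamma_e\le H$.
- **(H2)** Every $T\subset V$ has an order whose initial segments $B$ satisfy $|\mathcal C(B,T-B)|\le A|T|^\alpha$.
- **(H3)** In every connected set of at least $s_0$ vertices, at least half the vertices are $\delta$-mismatched.

For bounded degree, (H2) follows by recursion if all $t$-vertex subgraphs have balanced separators of size $O(t^\alpha)$. Planar graphs have such separators with $d=2$ [16]. So do $d$-dimensional boxes and tori with edges of bounded range [18]. If all edges have mismatch at least $\delta$, then (H3) holds with $s_0=1$.

Constants $c,C>0$ depend only on $\Delta,L,H,A,d$ and may change from line to line.

### 3.3. Orders and divisions

For real vertex weights $x_u$, write $x(B)=\sum_{u\in B}x_u$. The next two lemmas are versions of the classical cycle lemma and of Frederickson's division [10].

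**Lemma 1.** *Every $T$ has an order whose initial segments $B$ satisfy $x(B)\ge x(T)|B|/|T|$ and $|\mathcal C(B,T-B)|\le2A|T|^\alpha$.*

*Proof.* Subtract the mean from the weights. Rotate the order of (H2) so that it starts just after the smallest partial sum. All partial sums become nonnegative, and each new cut lies in the union of two old cuts. *End of Proof.*

**Lemma 2.** *A connected set $S$ of size $s>K\ge2$ can be partitioned into connected pieces $P$ such that, with $\partial(P)=|\mathcal C(P,S-P)|$,*
$$|P|\le K,\qquad 1\le\partial(P)\le CK^\alpha,\qquad \sum_P\partial(P)\le CsK^{-1/d}.$$

*Proof.* Repeatedly halve each part larger than $K$ along its (H2) order. Halving a part of size $m$ cuts at most $Am^{-1/d}$ edges per vertex. The sizes decrease geometrically, so at most $CsK^{-1/d}$ edges are cut in all.

Next traverse each part in its (H2) order, closing an interval as soon as it meets at least $K^\alpha$ of the edges cut in the first phase. There are at most $CsK^{-1/d}/K^\alpha$ closings, and each cuts at most $AK^\alpha$ new edges. Every interval has boundary at most $(1+2A)K^\alpha+\Delta$. The pieces are the connected components of the intervals. Since $S$ is connected, $\partial(P)\ge1$. *End of Proof.*

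## 4. Components drawn from the edge probabilities

A *witness* of $S$ is a $\delta$-mismatched vertex outside $S$ with exactly one neighbour in $S$, called its *anchor*. Put $\rho=e^{-H\Delta^2}/(32\Delta^4)$. Call $S$ *witnessed* if it has at least $\rho|S|$ witnesses at mutual distances at least 4.

The first lemma is a pattern theorem in the spirit of [17].

**Lemma 3.** *Turn edges on independently with any probabilities at most $1-e^{-H}$. For $s\ge\max(s_0,4)$, the probability that the cluster of a given vertex $v$ has size $s$ and is not witnessed is at most $e^{-\rho s}$.*

*Proof.* Grow the cluster one vertex at a time, by inspecting edges that leave the current set $T$. Whenever a vertex $u$ joins $T$, including $v$, consider in turn the $\delta$-mismatched vertices $y\notin T$ whose only neighbour in $T$ is $u$. If $y$ is at distance at least 4 from all previously tested vertices, *test* it: reveal all edges meeting $N[y]-\{u\}$, where $N[y]$ is the closed neighbourhood. The test succeeds if all these edges are off. In that case $y$ is a witness of the final cluster.

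A test involves at most $\Delta^2$ edges. None was revealed by an earlier test. None was found on during the growth, since $N[y]-\{u\}$ is disjoint from $T$. So each test succeeds with conditional probability at least $r=e^{-H\Delta^2}$.

Every $\delta$-mismatched vertex of the cluster other than $v$ is considered when its first neighbour joins. It therefore lies within distance 3 of a tested vertex. Balls of radius 3 have at most $\Delta^4$ vertices. By (H3), a cluster of size $s$ thus produces at least $m=\lceil s/(4\Delta^4)\rceil$ tests.

Count tests that never occur as successes. The number of successes among the first $m$ tests dominates $\mathrm{Bin}(m,r)$. By Chernoff's bound, it is below $mr/2$ with probability at most $e^{-mr/8}$. Finally, $mr/8\ge\rho s$. *End of Proof.*

Our paths pass through states in which a component is only partly relabelled. The next two lemmas count the components that can lead to a given state.

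**Lemma 4.** *Fix $\tau,v,s,k$ and $0<\theta\le\frac12$. The sum of $q(S|\tau)$ over sets $S\ni v$ of size $s$ containing at most $k$ disagreeing edges is at most $\theta^{-k}e^{2\theta\Delta s}$. If $s\ge\max(s_0,4)$ and only unwitnessed sets are included, the bound gains a factor $e^{-\rho s}$.*

*Proof.* Keep all live edges, and keep each disagreeing on edge independently with probability $\theta$. Given $\mathcal A_{S,\tau}$, the cluster of $v$ in the kept edges equals $S$ with probability at least $\theta^k(1-\theta)^{\Delta s}\ge\theta^ke^{-2\theta\Delta s}$. These outcomes are disjoint for different $S$, which gives the first claim. Lemma 3 gives the second. *End of Proof.*

When only a small part $U$ of $S$ has been touched, we need a bound that does not grow with $|S|$.

**Lemma 5.** *Fix the on edges, a state $\tau$, a vertex $v$, a label $a$, and integers $t,k$. Consider the pairs $(S,U)$ with $v\in U\subset S$ and $|U|=t$ for which $\mathcal A_{S,\tau}$ holds and:*

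*(i) $\tau=a$ on $S-U$, and $\tau\ne a$ on $U-U_0$, where $U_0$ is the component of $v$ in the induced graph $G[U]$;*

*(ii) at most $k$ edges inside $S$ disagree or belong to $\mathcal C(U,S-U)$.*

*Let $i(U)+1$ be the number of components of $G[U]$. Then for $z>0$ and $0<\theta\le1$,*
$$\sum_{(S,U)}(z/|S|)^{i(U)}\le e^{e\Delta z}\,\theta^{-2k}e^{2\theta\Delta t}.$$

*Proof.* We encode each pair by a word and a list of positions. Give every vertex $\Delta$ numbered slots for its edges, some possibly empty.

To *scan* a component of $G[U]$, start a queue with one of its vertices. For each slot of each queued vertex, with other end $y$, write one symbol:

- Write 2 if $y\in S-U$.
- Write 1 if $y\in U$ and no vertex of its live component in $G[U]$ has been queued. Then queue $y$.
- Otherwise, or if the slot is empty, write 0. Queue $y$ if the edge is live and $y$ has not yet been queued.

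No live edge leaves $S$, so the scan queues exactly the chosen component of $G[U]$. It can be replayed from its symbols without knowing $(S,U)$.

The first scan starts at $v$ and finds $U_0$. After each scan, declare the scanned vertices *discovered*, together with the live component in $G-U_0$ of every $y$ that received a 2. These live components have label $a$ and stay inside $S$, so by (i) they lie in $S-U$.

No on edge joins the discovered set $T$ to an undiscovered vertex of $S-U$. Since the on edges connect $S$, either $T=S$ or some slot of $T$ leads to an undiscovered vertex of $U$. Keep a list of the $\Delta|T|$ slots of $T$, appending new slots in a fixed order. Record the first position leading to an undiscovered vertex of $U$, and start the next scan at that vertex.

The result is a word of length $\Delta t$ and positions $r_1<\dots<r_{i(U)}$, which together determine $(S,U)$. By (ii), the word has at most $k$ twos. Deleting the edges in (ii) splits the on graph of $S$ into at most $k+1$ parts, which include the live components of $G[U]$. So the word has at most $k$ ones. The number of words is therefore at most
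$$\theta^{-2k}(1+2\theta)^{\Delta t}\le\theta^{-2k}e^{2\theta\Delta t}.$$

Now fix the word. The prefixes $(r_1,\dots,r_i)$ of the position lists form a tree, with $r_0=0$ at the root. Each node determines the length $m\ge r_i$ of the slot list after its last scan. Give the node weight
$$\Phi=i!\,\big(m^{-1}e^{-r_i/m}\big)^i.$$
A child has a position $r\in(r_i,m]$ and a list length $m'\ge m$. The function $m'\mapsto e^{-r/m'}/m'$ decreases for $m'\ge r$. So the children have total weight at most
$$\frac{(i+1)!}{m^{i+1}}\int_{r_i}^\infty e^{-(i+1)r/m}\,dr\le\Phi.$$
Hence the weights at each depth sum to at most 1.

A complete code at depth $i$ has $m=\Delta|S|$, so its weight is at least $i!\,(e\Delta|S|)^{-i}$. Thus the sum of $|S|^{-i}$ over these codes is at most $(e\Delta)^i/i!$. Multiply by $z^i$, and sum over $i$ and over the words. *End of Proof.*

## 5. The speed-up over the Gibbs sampler

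**Theorem 1.** *Assume (H1)–(H3), and let $M=s_0+(\delta^{-2}\log(e/\delta))^d$. For both selection rules and every relabelling rule in step 3,*
$$R\le\exp\big(CM^{1-1/d}\log M\big).$$
*In particular, if every edge has mismatch at least $\delta$, then*
$$R\le\exp\big(C\delta^{-2(d-1)}\log^d(e/\delta)\big).$$

*Proof.* We replace each move by a random path of single-site changes. The path relabels the component one vertex at a time, and redraws each witness when its anchor changes. We then bound the total load on any one change.

**Step 1: reduction to a sum over moves.** Write $\tau^{v\to l}$ for $\tau$ with $v$ relabelled $l$. Fix $f$ and define
$$\Gamma_v(\tau)=\sum_l\big(f(\tau^{v\to l})-f(\tau)\big)^2,\qquad \mathcal D=\sum_{\tau,v}p(\tau)\Gamma_v(\tau),$$
$$\tilde\Gamma_v(\tau)=\Gamma_v(\tau)+\sum_l\sum_{y\sim v}\Gamma_y(\tau^{v\to l}).$$
By (H1), changing one label changes $p$ by a bounded factor. Therefore
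$$\mathcal D\le Cn\,\mathcal E_{\rm Gibbs}(f),\qquad \sum_{\tau,v}p(\tau)\tilde\Gamma_v(\tau)\le C\mathcal D.\tag{1}$$

Throughout, $s=|S|$. Given that $S$ is a component, the probability $\phi$ of selecting it does not depend on its label, and $\phi\le Cs/n$. This is immediate for the random-vertex rule. For the uniform rule, take an independent set of $m\ge(n-s)/(\Delta+1)$ vertices in $G-S$. They are isolated independently, each with probability at least $r=e^{-H\Delta}$. Hence
$$\phi\le\mathbb E\frac1{1+\mathrm{Bin}(m,r)}\le\frac1{(m+1)r}\le\frac C{n-s+1}\le\frac{Cs}n.$$
If $\sigma'$ arises from $\sigma$ by relabelling $S$, detailed balance in step 3 now gives
$$n\,p(\sigma)\mathcal K(\sigma,\sigma')\le Cs\min\{\mu_S(\sigma),\mu_S(\sigma')\}.\tag{2}$$

Let $\lambda=c\delta^2\le\rho$, with $c$ fixed in Step 2. Set
$$K=\big\lceil(C_0\lambda^{-1}\log(1/\lambda))^d\big\rceil,\qquad s_1=\max(s_0,K+1).$$
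A large constant $C_0$ makes $K$ as large, and $\lambda^{-1}K^{-1/d}\log K$ as small, as we wish, uniformly in $\delta$. The constants against which we use this do not depend on $C_0$. We also have
$$1/\lambda\le K,\qquad \lambda K\le CK^\alpha\log K,\qquad s_1\le CM.\tag{3}$$

If $S$ is witnessed and $s\ge s_1$, fix a set $Y$ of at least $\rho s$ witnesses at mutual distances at least 4. Otherwise let $Y=\emptyset$. A *move* consists of a set $S$ with $\mu_S\not\equiv0$, a pair of labels $\{a,b\}$, and a labelling of $V-S-Y$.

For $B\subset S$, let $\tau(B,\xi)$ be the state that extends this labelling by $b$ on $B$, by $a$ on $S-B$, and by $\xi$ on $Y$. Write
$$\mu_S(\tau(B,\xi))=Z_B\,\nu_B(\xi),\qquad f_B(\xi)=f(\tau(B,\xi)),$$
where $\nu_B$ is a probability distribution. Name $a,b$ so that $X=\log(Z_S/Z_\emptyset)\ge0$. Put $w=\min(Z_\emptyset\nu_\emptyset,Z_S\nu_S)$. Then (2) gives
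$$n\,\mathcal E_{\rm SWC}(f)\le C\sum_{\rm moves}s\,I,\qquad I=\sum_\xi w(\xi)\big(f_\emptyset(\xi)-f_S(\xi)\big)^2.\tag{4}$$

**Step 2: the effect of the witnesses.** The vertices of $Y$ are nonadjacent and have distinct anchors. So $\nu_B$ is a product measure. Its factor at $y$ is one of two distributions $\nu_y^a,\nu_y^b$, according to the label of the anchor. Both have all masses at least $c$.

Summing out $y$ contributes to $\log Z_B$ a term that depends only on the label of its anchor. For each edge inside $S$, assign half of $J(b,b)-J(a,a)$ to each end. Collecting the terms at each vertex gives weights $|x_u|\le C$ with
$$\big|\log(Z_B/Z_\emptyset)-x(B)\big|\le2H\,|\mathcal C(B,S-B)|,\qquad x(S)=X.\tag{5}$$

The function $\log(\nu_y^b/\nu_y^a)$ has oscillation at least $\delta$. It therefore has absolute value at least $\delta/2$ at some label, and
$$\sum_l\sqrt{\nu_y^a(l)\nu_y^b(l)}=1-\tfrac12\sum_l\Big(\sqrt{\nu_y^a(l)}-\sqrt{\nu_y^b(l)}\Big)^2\le1-c\delta^2.$$
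Bound the minimum in $w$ by the geometric mean. For $Y\ne\emptyset$ and a suitable $\lambda=c\delta^2$, we obtain
$$\sum_\xi w(\xi)\le\sqrt{Z_\emptyset Z_S}\;e^{-\lambda s}.\tag{6}$$

We distinguish four kinds of move:

- *small*: $s<s_1$;
- *bare*: $s\ge s_1$ and $S$ is not witnessed;
- *level*: $Y\ne\emptyset$ and $X\le\lambda s$;
- *steep*: $Y\ne\emptyset$ and $X>\lambda s$.

Let $\bar f_B=\nu_B(f_B)$, and define
$$\Theta_B=\sum_\xi w(\xi)(f_B(\xi)-\bar f_B)^2,\qquad \Pi=\sum_{\xi,\xi'}\nu_\emptyset(\xi)\nu_S(\xi')\big(f_\emptyset(\xi)-f_S(\xi')\big)^2.$$
For a level move, insert both means into $f_\emptyset-f_S$ and use (6). For a steep move, insert only $\bar f_S$ and use $w\le Z_\emptyset\nu_\emptyset$. Jensen's inequality then gives
$$I\le\begin{cases}Z_\emptyset\Pi&\text{small or bare},\\ 3e^{-\lambda s/2}Z_\emptyset\Pi+3\Theta_\emptyset+3\Theta_S&\text{level},\\ 2Z_\emptyset\Pi+2\Theta_S&\text{steep}.\end{cases}\tag{7}$$

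**Step 3: the terms $\Theta_B$.** Take any $\Theta_B$ in (7). Put $g=f_B-\bar f_B$, $\psi=w/(Z_B\nu_B)$ and $u=\lambda s/2$. Then $0\le\psi\le1$, and (6) gives $\nu_B(\psi)\le e^{-u}$. So $\nu_B(e^{u\psi})\le2$, and the entropy inequality yields
$$u\,\nu_B(\psi g^2)\le\operatorname{Ent}_{\nu_B}(g^2)+\nu_B(g^2)\log2\le C\sum_{y\in Y}\sum_\xi\nu_B(\xi)\Gamma_y(\tau(B,\xi)).$$
The last step uses the log-Sobolev and Poincaré inequalities for a product measure, whose constants depend only on the smallest single-site mass [7]. Thus
$$s\,\Theta_B\le\frac C\lambda\sum_{y\in Y}\sum_\xi\mu_S(\tau(B,\xi))\,\Gamma_y(\tau(B,\xi)).$$
These states are constant on $S$, so $q(S|\tau)$ is the probability that $S$ is a component. At most $\Delta$ components are adjacent to a given $y$. Hence the terms $\Theta_B$ contribute at most $C\mathcal D/\lambda$ to (4).

**Step 4: the paths.** For a small, bare or level move, order $S$ by Lemma 1.

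For a steep move, divide $S$ by Lemma 2. Call a piece *good* if
$$x(P)\ge\lambda|P|/4+5\,\partial(P)\log K.\tag{8}$$
Let there be $N$ good pieces, with union $W$. By the choice of $K$,
$$x(S-W)\le\lambda s/4+CsK^{-1/d}\log K\le\lambda s/2.$$
Each piece has $x(P)\le CK$, so with (3) we get
$$x(W)\ge\lambda s/2,\qquad N\ge s/(CK^2).\tag{9}$$
List the good pieces first, *in uniformly random order*, ordering each internally by Lemma 1. Then list $S-W$ in its Lemma 1 order. (A division with many improving pieces is also used in [20], to bound hitting times in optimization.)

Given the order $v_1,\dots,v_s$, start from $\tau_0=\tau(\emptyset,\xi)$ with $\xi\sim\nu_\emptyset$. To obtain $\tau_i$, relabel $v_i$ as $b$, and if $v_i$ anchors some $y\in Y$, redraw $y$ from $\nu_y^b$. Conditionally on the order, the labels of $Y$ in $\tau_i$ have law $\nu_{\{v_1,\dots,v_i\}}$. At the end they are independent of $\xi$. By Cauchy-Schwarz and $\sum i^{-2}<2$,
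$$\Pi=\mathbb E\big(f(\tau_0)-f(\tau_s)\big)^2\le4\,\mathbb E\sum_ii^2\,\tilde\Gamma_{v_i}(\tau_{i-1}).$$

Let $\kappa=e^{-\lambda s/2}$ for level moves and $\kappa=1$ otherwise. The terms $\Pi$ then contribute to (4) at most $C\sum_{\tau,v}p(\tau)\tilde\Gamma_v(\tau)\,\mathrm{Load}(\tau,v)$, where
$$\mathrm{Load}(\tau,v)=\sum q(S|\tau)\;s\,\kappa\,\frac{Z_\emptyset}{Z_B}\,(|B|+1)^2\,\Pr(B,v).\tag{10}$$
The sum is over the moves for which $\tau$ has the form $\tau(B,\xi)$. Here $\Pr(B,v)$ is the probability that the order begins with the set $B$, followed by $v$. For each $S$ there are at most $L^2$ such moves, and each determines $B$.

**Step 5: the load.** Fix $\tau$ and $v$. We split (10) into three parts.

*Small moves.* Here $x(B)\ge0$, and $\mathcal C(B,S-B)$ has at most $2As_1^\alpha$ edges. By (5) and Lemma 4 with $\theta=1/s_1$, these moves contribute at most $\exp(Cs_1^\alpha\log s_1)$.

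*Bare moves, level moves, and steep moves with $B\supset W$.* Since $s>K$, the cut $\mathcal C(B,S-B)$ has at most $CsK^{-1/d}$ edges. In all three cases $x(B)\ge0$, and we gain a factor $e^{-\lambda s/2}$:

- for bare moves, from the second claim of Lemma 4;
- for level moves, from $\kappa$;
- for steep moves, from (5), because Lemma 1 and (9) give $x(B)\ge\min\{x(W),X\}\ge\lambda s/2$.

By (5) and Lemma 4 with $\theta=1/K$, the contribution is at most
$$C\sum_ss^3\exp\big(CsK^{-1/d}\log K-\lambda s/2\big)\le C\sum_ss^3e^{-\lambda s/4}\le C\lambda^{-4}.$$

*Steep moves with $v\in W$.* In this remaining case $B$ may be much smaller than $S$. Let $P$ be the piece containing $v$, and let $U=B\cup P$ consist of $j$ pieces. Put
$$t=|U|,\qquad k=\sum_{P'\subset U}\partial(P')+\lceil2AK^\alpha\rceil.$$
The pair $(S,U)$ satisfies (i) and (ii) of Lemma 5, and $i(U)+1\le j\le\min(k,s)$.

Lemma 1 gives $x(B\cap P)\ge0$. Summing (8) over the other $j-1$ pieces gives
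$$x(B)\ge\lambda(t-K)/4+5(k-CK^\alpha)\log K.$$
By (5) and (3),
$$Z_\emptyset/Z_B\le e^{CK^\alpha\log K}\,e^{-\lambda t/4}\,e^{2Hk}K^{-5k}.\tag{11}$$
The first $j$ pieces form a uniformly random $j$-subset of the good pieces. So by (9),
$$s\Pr(B,v)\le s\binom Nj^{-1}\le s\,(j/N)^j\le j\,(CK^2)^j\,(j/s)^{i(U)}.\tag{12}$$
Fix $a,b,t,k,j$. Apply Lemma 5 with $z=j$ and $\theta=1/K$, and average over the on edges:
$$\sum_Sq(S|\tau)\,(j/s)^{i(U)}\le e^{e\Delta j}K^{2k}e^{2\Delta t/K}.\tag{13}$$
Combine (11)–(13), using $|B|+1\le t$, $j\le k$ and $2\Delta/K\le\lambda/8$. Since $K$ is large, the contribution is at most
$$e^{CK^\alpha\log K}\sum_{t\ge1}t^2e^{-\lambda t/8}\sum_{k\ge1}k^2(C/K)^k\le C\lambda^{-3}e^{CK^\alpha\log K}.$$

By (3), the three parts total at most $\exp(CM^\alpha\log M)$. Together with (1), (4) and Step 3, this proves the theorem. *End of Proof.*

We next show that the power of $\delta$ cannot be lowered, whether the edge probability is too large or too small.

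**Theorem 2.** *For each $d\ge2$ there are $\beta_0,c,\delta_0>0$ with the following property. For every $0<\delta\le\delta_0$ there are a box in $\mathbb Z^d$ and a number $\gamma\in[\beta_0,\beta_0+1]$ such that, for the zero-field Ising model with either coupling $\beta=\gamma\pm\delta/2$, SWC with $q_e=1-e^{-\gamma}$ and the generalized Gibbs rule has*
$$R\ge\exp\big(c\,\delta^{-2(d-1)}\big).$$
*If instead $\beta=\gamma\ge\beta_0$, then $R\ge\exp(c\ell^{d-1})$ on boxes of large odd side $\ell$.*

*Proof.* We construct a sign that the Gibbs sampler rarely changes, and show that SWC changes it much more often. Let the box have large odd side $\ell$, so that $n=\ell^d$. Use labels $\pm1$, and write $p_\beta$ for the Ising measure. Constants here depend only on $d$.

*The Gibbs sampler.* This part is a Peierls argument, as in [22]. Link two edges if they lie on a common unit square. A *contour* is a component of the disagreeing edges under this relation. It meets each square in an even number of edges. The squares generate the cycle space of the box, so a contour is a cut. Call its smaller side its *interior*.

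Flipping the interiors of all contours produces a constant state. Let $f(\sigma)$ be its sign. Then $f(-\sigma)=-f(\sigma)$.

Flipping one vertex $v$ destroys or creates only contours that meet a square at $v$, and there are at most $C$ of these. If some vertex other than $v$ lies outside all their interiors, then evaluating $f$ at that vertex shows that $f$ is unchanged. So $f$ can change only if one of the two states has a contour whose interior has size at least $cn$. Such a contour has at least $c\ell^{d-1}$ edges, because a set of $m\le n/2$ vertices of the box has at least $cm^{1-1/d}$ boundary edges [3].

A given set of $k$ edges is a contour with probability at most $e^{-\beta k}$, as one sees by flipping its interior. There are at most $nC^k$ linked sets of size $k$. So for a large $\beta_0$ and all $\beta\ge\beta_0$,
$$\mathcal E_{\rm Gibbs}(f)\le Cn\,e^{-c\ell^{d-1}}.\tag{14}$$

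*The choice of $\gamma$.* Let $F(\beta)$ be the logarithm of the partition function, so that $0\le F'\le dn$. Put $\epsilon=\delta/2$. The second differences of $F$ with step $\epsilon$, at the points $\beta_0+i\epsilon$ for $1\le i\le1/\epsilon$, telescope to at most $\epsilon dn$. At one of these points, which we call $\gamma$, we therefore have for both $\beta=\gamma\pm\epsilon$
$$\sum_\sigma\frac{p_\gamma(\sigma)^2}{p_\beta(\sigma)}=e^{F(\gamma+\epsilon)+F(\gamma-\epsilon)-2F(\gamma)}\le e^{2d\epsilon^2n}.$$
Let $D=2(n+1)e^{2d\epsilon^2n}$. Call $\sigma$ *typical* if $p_\gamma(\sigma)\le Dp_\beta(\sigma)$. By Markov's inequality, a sample from $p_\gamma$ is atypical with probability at most $1/(2n+2)$.

*The cluster chain.* Draw $\sigma$ from $p_\gamma$, and draw its live edges. Given the live edges, the components have independent uniform signs [8]. Flip the components one by one, in an order determined by the live edges. This gives a sequence of at most $n+1$ states from $\sigma$ to $-\sigma$. After padding the sequence with $-\sigma$, each of its $n+1$ terms has law $p_\gamma$.

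With probability at least $\frac12$ all these states are typical, and $f$ changes at some step. Each state also has the same joint law with the live edges as $\sigma$. Hence
$$\sum p_\gamma(\sigma)\,q(S|\sigma)\ge\tfrac12,$$
where the sum is over pairs $(\sigma,S)$ such that $\sigma$ is constant on $S$, both $\sigma$ and its flip $\sigma^S$ are typical, and $f(\sigma)\ne f(\sigma^S)$.

The summand is unchanged when $\sigma$ is replaced by $\sigma^S$. So for the target $p_\beta$, both $\mu_S(\sigma)$ and $\mu_S(\sigma^S)$ are at least $1/D$ times the summand. Both selection rules have $\phi\ge1/n$. Thus
$$p_\beta(\sigma)\mathcal K(\sigma,\sigma^S)=\phi\,\frac{\mu_S(\sigma)\mu_S(\sigma^S)}{\mu_S(\sigma)+\mu_S(\sigma^S)}\ge\frac{p_\gamma(\sigma)q(S|\sigma)}{2nD},$$
and $\mathcal E_{\rm SWC}(f)\ge1/(2nD)$. With (14),
$$R\ge c\,n^{-3}\exp\big(c\ell^{d-1}-d\delta^2\ell^d/2\big).$$
Take $\ell$ to be an odd integer nearest to $c'\delta^{-2}$, with $c'$ small. This gives the first claim. When $\beta=\gamma$ we may take $D=1$, which gives the second. *End of Proof.*

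## 6. Consequences and performance analysis

We apply Theorem 1 to three ways of choosing the prior and the edge probabilities.

**Corollary 1 (constant edge probability).** *Take a Potts prior with coupling $\beta$ and a constant $q_e\ne1-e^{-\beta}$, and assume (H1) and (H2). Use the generalized Gibbs rule, or the Metropolis rule with a uniformly proposed new label. Then $\mathcal E_{\rm SWC}$ and $\mathcal E_{\rm Gibbs}$ agree up to factors independent of $n$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, each vertex is a singleton component with probability at least $e^{-H\Delta}$. It is then selected with probability at least $1/n$, and receives any given other label with probability at least $c$. *End of Proof.*

The two relaxation times, counted in steps, therefore have the same order at every fixed temperature. At the Ising critical point, this proves in terms of relaxation times the return to single-site behaviour observed in [11].

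**Corollary 2 (ordered labels).** *Let $L\ge4$ and $J_{uv}(a,l)=-\beta\varphi(|a-l|)$, where $\beta>0$, $\varphi(0)=0$, and $\varphi(r)\ge\varphi(1)+1$ for $r\ge2$. Under (H1) and (H2), $R$ is bounded independently of $n$, of the data terms, and of the edge probabilities.*

This includes the priors $\varphi(r)=r$ and $\varphi(r)=r^2$, and their truncations at any level at least 2.

*Proof.* For $a<b$, put $g(l)=\tilde J(b,l)-\tilde J(a,l)$. Since $g(a)+g(b)=0$, we have $\operatorname{osc}g\ge|g(l)|$ for every $l$. Take $l=a-1$ or $l=b+1$ if either is a label, and $l=2$ otherwise. Then $l$ is at distance 1 from one of $a,b$ and at distance at least 2 from the other. So $|g(l)|\ge\beta$, whatever $q_e$ is. Apply Theorem 1 with $\delta=\min(\beta,1)$. *End of Proof.*

When the $q_e$ are computed from local features of a noisy image, some edges nearly match by chance. Assumption (H3) allows for them.

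**Corollary 3 (noisy edge probabilities).** *Take a Potts prior with fixed coupling $\beta$ on a graph satisfying (H2), with $n\ge3$. Let the data terms and the $q_e$ be random, with (H1) always satisfied. Suppose each $q_e$ has density at most $D$, and that sets of edges at distance greater than $r$ carry independent values. Then with probability at least $1-1/n$,*
$$R\le\exp\big(C'(\log n)^{1-1/d}\log\log n\big)=n^{o(1)},$$
*where $C'$ depends only on $\Delta,L,H,A,d,D,r$.*

*Proof.* Each $\gamma_e$ also has density at most $D$. So a vertex fails to be $\delta$-mismatched with probability at most $\Delta D\delta$. There are at most $n(e\Delta)^s$ connected sets of size $s$, each with $2^s$ subsets. A subset of at least $s/2$ vertices contains at least $c's$ vertices at mutual distances greater than $r+2$, where $c'=c'(\Delta,r)$. Their failures are independent.

Thus (H3) fails at size $s$ with probability at most $n(2e\Delta)^s(\Delta D\delta)^{c's}$. This is at most $ne^{-s}$ for a small fixed $\delta$. Sum over $s\ge s_0=\lceil3\log n\rceil$ and apply Theorem 1. *End of Proof.*

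Assumption (H2) cannot be dropped. Take a bounded-degree expander with $n$ odd and $|\mathcal C(B,V-B)|\ge\eta|B|$ for $|B|\le n/2$. Use the zero-field Ising model with $q_e=\frac12$ and the generalized Gibbs rule. Let $f$ be the majority sign, and let $p_0$ be the probability of a constant state. Flipping the component $S=V$ gives $\mathcal E_{\rm SWC}(f)\ge2^{-n}p_0$. On the other hand, $\mathcal E_{\rm Gibbs}(f)\le4\cdot2^ne^{-\beta\eta(n-1)/2}p_0$. For large fixed $\beta$, the speed-up is exponential in $n$ although every edge is mismatched.

These results do not conflict with the timings in [1]. Our bound can be large, and it concerns equilibrium at a fixed temperature with fixed image models. It does not cover annealing, the refitting of models, edge probabilities tending to 1, or the initial descent from a poor state. Theorem 2 shows sharpness for the autocorrelation time of some observable. We have not shown that the ratio of spectral gaps attains the same exponent.
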